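\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pub}{\mathrm{pub}}
\newcommand{\rel}{\mathrm{rel}}
\newcommand{\lev}{\mathrm{lev}}

\begin{document}

\title{Hidden Capacity in Principal-Agent Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent's effort is capped by a capacity that only he observes and that his own hidden effort depletes. We give a condition on the technology under which, over any finite horizon, the principal earns what she would if she saw every capacity shock and had only to deter one-time shirking. This holds for depletion alone under any risk aversion, discounting, and fixed payment limits; for private initial information when utility is unbounded below; and for arbitrary private shocks when payments are unrestricted, the parties are equally patient, and there are no wealth effects. With separable utility the condition covers convex technologies and the Mirrlees--Rogerson model. Under full support it is necessary if the conclusion is to hold for all preferences. In a version of Innes's financing model, pure debt is optimal when capacity is known, but hidden capacity can make it strictly worse than a menu with outside equity.
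\end{abstract}

\section{Introduction}

There is a limit to how hard any agent can work, and the person who hires him seldom knows where it lies. A hospital cannot see how tired a surgeon is, a client does not know how many other cases occupy her lawyer, and an investor does not know how much a founder is able to give to his venture. The limit also moves. It falls with illness, recovers with rest, and is drawn down by the same effort that the principal cannot observe. What does this ignorance cost her, and what contract should she write?

\citet{Clark2024} studies a problem in which a commonly known capacity caps the agent's cost of effort. For risk-neutral parties he relates the cap to a scaling down of output, and he proposes it as a reason why firms sell equity. We make capacity private, let it evolve over finitely many periods, and allow risk aversion. Two difficulties appear. The agent can misreport his capacity, and private information ordinarily earns a rent. He can also shirk now and spend the saved capacity later, so that the parties no longer agree about what is feasible. A persistent hidden state of this kind is usually handled by tracking a continuation utility for each of its values \citep{FP2000}, or through first-order conditions whose sufficiency must be checked afterwards \citep{PJ2014}.

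Our main result identifies when neither difficulty costs anything. Take as a benchmark a principal who sees every shock to capacity and need only stop the agent from shirking in a single period. Under a condition on the technology, the uninformed principal earns the benchmark profit in three cases:
\begin{enumerate}
\item[(a)] Capacity is hidden only because effort is. Risk aversion, the two discount factors, and the fixed set of allowed payments are arbitrary.
\item[(b)] The agent also starts with private information about his capacity. His utility is separable and unbounded below.
\item[(c)] Private information arrives over time according to any finite stochastic process. Payments are unrestricted, the parties are equally patient, and the agent is risk-neutral or has exponential utility of pay net of effort.
\end{enumerate}
The condition says that any saving of effort can be concealed at least as well without using actions that cost more than the recommended one. For separable utility it holds in the textbook model and whenever the technology is convex. For exponential utility it is imposed on a transformed cost. It cannot be weakened: if a full-support technology violates it, then hidden capacity is strictly costly for some preferences of the two parties, already with one period and two types.

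To see why the result holds, suppose that a contract makes the agent wish he could work harder. Spare capacity is then valuable to him, and this is his reason both to hide it and to save it. The principal can remove the reason by adding noise to her record of his performance. The noise can be chosen so that an obedient agent's pay has the same distribution as before, shirking is still deterred, and extra work is no longer attractive. Once this is done in every period, and promised utility is made independent of reports, even an agent of unlimited capacity has nothing to gain by lying or disobeying.

The same construction is useful when shocks arrive over time and there are wealth effects, provided utility is separable and unbounded below and capacity can always collapse to zero. It gives the best contract among those that work whatever the agent believes about his future capacity. If collapse is the only shock and the parties are equally patient, it gives the best contract outright for a class of utilities that includes the logarithm.

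We apply these ideas to capital structure in a version of the model of \citet{Innes1990} in which the investor makes the offer. When capacity is known, pure debt remains optimal. When it is hidden, there is an optimal menu in which high-capacity entrepreneurs issue the same debt and all others sell outside equity. If participation binds in the absence of a capacity constraint, then no optimal menu finances a constrained type by pure debt, unless he is the highest type.

\section{Framework}

There is a finite set of states $\Omega$. A \textit{technology} consists of a compact set $\D\subseteq\Delta(\Omega)$ of \textit{actions} and a continuous cost function $c:\D\to\R_+$ whose minimum is zero. In each period $t=1,\dots,T$ the agent privately observes a \textit{signal} $\theta_t$ from a finite set and privately chooses $p_t\in\D$. A public state $\omega_t$ is then drawn from $p_t$. Given the past, the distribution of $\theta_t$ depends only on the earlier signals, and it may do so in any way.

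We call $e_t=c(p_t)$ \textit{effort}. The agent's \textit{capacity constraint} is
\begin{equation}\label{eq:cap}
e_t\le k_t(\theta_1,\dots,\theta_t;\,e_1,\dots,e_{t-1}),
\end{equation}
where $k_t$ is nonnegative and nonincreasing in each past effort. The signals need not be ordered.

The agent receives a payment $b_t$ from a fixed set $\B\subseteq\R$. The principal's \textit{profit} is
\[
E\sum_t\beta^{t-1}\big(Y(p_t)-b_t\big),
\]
where $Y:\D\to\R$ is bounded. The leading case is expected output, $Y(p)=E_p[y]$. The agent maximizes the expectation of a utility that is either \textit{separable} or \textit{exponential}:
\[
U=\sum_t\delta^{t-1}\big(u(b_t)-e_t\big)
\qquad\text{or}\qquad
U=-\exp\Big(-\rho\sum_t(b_t-e_t)\Big).
\]
Here $\beta,\delta,\rho>0$. We write $\tilde c=c$ in the separable case and $\tilde c=(1-\exp(-\rho c))/\rho$ in the exponential case. Separable utility is \textit{unbounded below} if $\B$ is an interval on which $u$ is continuous, strictly increasing, and unbounded below.

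The principal commits to a \textit{mechanism}. In each period it takes a message from the agent after his signal, replies before he acts, and makes a payment and an announcement after the state. Its moves are drawn from finitely supported lotteries. These lotteries, and the available messages, may depend on the public history.

A \textit{profile} is a mechanism together with a pure strategy that respects \eqref{eq:cap}. Its \textit{histories} are those in which the agent has followed the strategy and the signals and draws have positive probability. The states may be arbitrary. A profile is \textit{feasible} if
\begin{itemize}
\item at each of its histories, no continuation respecting \eqref{eq:cap} is better for the agent, and
\item his expected utility given each $\theta_1$ is at least a reservation level $r$, which is negative in the exponential case.
\end{itemize}
Let $\Pi$ be the supremum of profit over feasible profiles. Let $\Pi^{\pub}$ be the corresponding supremum when signals are public and actions remain hidden.

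\paragraph{Plans.} A \textit{plan} is a profile with public signals and no messages. Write $W(h)$ for the expectation of $U$ given a history $h$ of the plan. The plan is \textit{admissible} if $W(\theta_1)\ge r$ for each $\theta_1$ and one-time shirking never pays. The latter means that, wherever $p$ is prescribed, the agent does not gain by choosing some $q$ with $c(q)\le c(p)$ and then continuing as if he had chosen $p$.

A plan is \textit{level} if signals never move the agent's expected utility: $W(h,\theta)$ is independent of $\theta$ at each history $h$ at which a signal is due, including the empty history. Let $\Pi^{\rel}$ be the supremum of profit over admissible plans, and $\Pi^{\lev}$ the supremum over level admissible plans.

\paragraph{The shirking condition.} Replacing $p$ by $q$ leaves a statistical trace $q-p$ and saves $c(p)-c(q)$. Let $K_p\subseteq\R^\Omega\times\R$ be the closed convex cone generated by $(0,-1)$ and the vectors
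\[
\big(q-p,\;c(p)-c(q)\big),\qquad q\in\D,\quad c(q)\le c(p).
\]
Up to scale and limits, this cone contains the traces and savings available from cheaper actions when savings can be thrown away. Let $\M_p$ be the set of Markov matrices $M$ on $\Omega$ with $pM=p$. For a finitely supported lottery $\nu$ on $\D$, let $p_\nu$ be its mean distribution and $c_\nu$ its mean cost.

The technology $(\D,c)$ satisfies the \textit{shirking condition} if for every $p\in\D$ and every $\nu$ there is $M\in\M_p$ such that
\begin{equation}\label{eq:cond}
\big(p_\nu M-p,\;c(p)-c_\nu\big)\in K_p.
\end{equation}
Thus whatever $\nu$ saves can be saved by cheaper actions that leave only a garbled version of its trace. Only lotteries with $c_\nu<c(p)$ need checking. For the others, take the matrix whose rows all equal $p$.

\section{Examples}

The first two examples satisfy the shirking condition. For exponential utility their convexity assumptions should be read as applying to $\tilde c$.

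\subsection{Scalar effort}

Let the states be ordered and let $\D=\{p_a:a\in[0,1]\}$ have full support, with $c(p_a)$ increasing and convex in $a$. Impose the Mirrlees--Rogerson conditions \citep{Rogerson1985}: $p_{a'}/p_a$ is nondecreasing in the state when $a'>a$, and the distribution function of $p_a$ is convex in $a$.

Let $p=p_a$ and $c_\nu<c(p)$. Let $m$ be the mean of the parameter under $\nu$, and put $q=p_m$. Then $c(q)\le c_\nu$, so $m<a$. At each size, therefore, a most powerful test of $p$ against $q$ rejects in the low states. The same test has at least as much power against $p_\nu$, whose distribution function lies above that of $q$.

By the theorem on dichotomies in \citet{Blackwell1953}, if the best test of $p$ against $p_\nu$ is at every size as powerful as the best test of $p$ against $q$, then some Markov matrix $M$ has $pM=p$ and $p_\nu M=q$. This matrix satisfies \eqref{eq:cond}.

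\subsection{Flexible effort and information acquisition}

If $\D$ and $c$ are convex and $c_\nu<c(p)$, then $p_\nu$ is itself an action, costing at most $c_\nu$. So \eqref{eq:cond} holds with the identity matrix. This covers finite-state flexible moral hazard with a continuous convex cost \citep{GRS2024}. It also covers information acquisition at a cost proportional to mutual information \citep{CR2021}.

The condition can fail without convexity. Suppose the success probabilities $1/4,1/2,3/4$ cost $0,2,3$. An even lottery over the extreme actions is cheaper than the middle action and leaves no trace, which the cheapest action alone cannot match.

\subsection{Budgets and fatigue}

A privately known cap is $k_t=\theta_1$. A privately known lifetime budget is $k_t=(\theta_1-\sum_{\tau<t}e_\tau)^+$. Fatigue with random recovery $\theta_t\ge0$ is $k_t=\min\{\bar k,(k_{t-1}-e_{t-1})^++\theta_t\}$. Signals may also be private forecasts of future capacity.

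Admissible plans need not be feasible. Suppose a risk-neutral agent who does not discount succeeds with probability $x$ at cost $x^2/2$, and has a known budget of $1/4$ for two periods. Ask for $x=1/2$ in both periods, and reward success with $1/2$ in the first and $1$ in the second. No feasible deviation in a single period pays. But choosing $0.3$ and then $0.6$ earns the same expected pay at a lower cost. The repair is to replace the second outcome, half of the time, by the toss of a fair coin.

\section{Results}

\begin{theorem}\label{thm:main}
Suppose $(\D,\tilde c)$ satisfies the shirking condition. For every level admissible plan there is a feasible profile with the same joint distribution of signals, actions, and payments. Its strategy would remain optimal if the capacity constraint were removed.

Moreover,
\[
\Pi^{\lev}=\Pi=\Pi^{\pub}=\Pi^{\rel}
\]
in each of the following cases:
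\begin{enumerate}
\item[(a)] the signals are deterministic;
\item[(b)] utility is separable and unbounded below, and $\theta_1$ determines all later signals;
\item[(c)] $\B=\R$, and either utility is exponential and $\beta=1$, or it is separable with $u(b)=b$ and $\beta=\delta$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:converse}
Suppose every action has full support and $(\D,c)$ violates the shirking condition. Then there is a problem with this technology in which $\Pi<\Pi^{\pub}$. It has one period, two equally likely capacities, $\B=\R$, separable utility with $u:\R\to\R$ a concave increasing bijection, and a bounded, possibly nonlinear, benefit $Y$.
\end{theorem}

The problem in Theorem \ref{thm:converse} falls under case (b). Among full-support technologies, the shirking condition therefore describes exactly those for which privately known capacity is always free.

Level plans can be found by ordinary dynamic programming, as in \citet{SS1987}. With separable utility, let $w$ be promised utility. Let $s$ be the \textit{reported} signals and \textit{recommended} past efforts, or a sufficient statistic for them such as the budget remaining on the principal's books. Then
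\[
\Pi_t(w,s)=\sup E\big[Y(p)-b+\beta\,\Pi_{t+1}(w',s')\big],\qquad \Pi_{T+1}=0.
\]
The supremum is over lotteries of triples $(p,b,w')$. Here $b$ and the deliverable promise $w'$ are possibly random functions of the current state, with $w'=0$ in the last period. Each triple must satisfy $c(p)\le k_t(s)$ and
\[
E_q[u(b)+\delta w']-c(q)\le E_p[u(b)+\delta w']-c(p)\quad\text{whenever }c(q)\le c(p),
\]
and the right side must average to $w$. No variable is needed for the utility of an agent who has lied or shirked.

With exponential utility even $w$ can be dropped. Call $b:\Omega\to\R$ a \textit{neutral contract for} $p$ if
\[
E_q\big[\exp(-\rho(b-c(q)))\big]\ge1\quad\text{for all }q\in\D,\text{ with equality at }q=p.
\]
Let $C(p)$ be the infimum of $E_p[b]$ over these contracts, or $+\infty$ if there are none.

\begin{corollary}\label{cor:spot}
In the exponential case of Theorem \ref{thm:main}(c), normalize $r=-1$. Then
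\[
\Pi=\sup E\sum_t\big(Y(p_t)-C(p_t)\big),
\]
where the supremum is over rules that choose $p_t$ from $\theta_1,\dots,\theta_t$ subject to \eqref{eq:cap}. This profit is approached by feasible profiles in which the agent picks, each period, one contract from the fixed menu of all neutral contracts.
\end{corollary}

With wealth effects, a principal who saw the later signals would generally make promised utility depend on them. We then cannot expect $\Pi=\Pi^{\pub}$, but level plans may still be best. Say that \textit{breakdown is possible} if, at every date $t\ge2$, one possible signal is $\bot$, and once it arrives it is repeated and capacity is zero for good. A \textit{belief} assigns conditional probabilities, possibly zero, to the signals that can follow each sequence of signals. A profile is \textit{belief-free} if it is feasible whichever belief the agent holds. Profit is still computed with the true distribution.

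\begin{theorem}\label{thm:wealth}
Suppose the shirking condition holds, utility is separable and unbounded below, and breakdown is possible.
\begin{enumerate}
\item[(a)] The supremum of profit over belief-free profiles is $\Pi^{\lev}$.
\item[(b)] Suppose also that $\beta=\delta$, that $u^{-1}$ has a nondecreasing convex derivative, and that at each date $t\ge2$ at most one signal other than $\bot$ is possible given the earlier signals. Then $\Pi=\Pi^{\lev}$.
\end{enumerate}
\end{theorem}

The assumptions on $u$ in (b) hold under constant absolute risk aversion, and under constant relative risk aversion of at least one. Corollary \ref{cor:spot} and Theorem \ref{thm:wealth} are proved in the Appendix.

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}

Step 1 shows that $\Pi\le\Pi^{\pub}\le\Pi^{\rel}$. Steps 2 and 3 implement level plans, which gives $\Pi^{\lev}\le\Pi$. Step 4 shows that $\Pi^{\rel}\le\Pi^{\lev}$ in the three cases.

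\paragraph{Step 1.} A mechanism can ignore public signals, so $\Pi\le\Pi^{\pub}$. Any feasible profile induces a plan with the same profit: let the mechanism compute the agent's messages for him. One-time shirking respects \eqref{eq:cap}, because lower effort cannot reduce later capacity. It is therefore unprofitable, and the plan is admissible.

\paragraph{Step 2.} Let $v\in\R^\Omega$ satisfy
\[
E_q[v]-\tilde c(q)\le E_p[v]-\tilde c(p)\quad\text{whenever }\tilde c(q)\le\tilde c(p).
\]
We claim that some $M\in\M_p$ satisfies
\begin{equation}\label{eq:garble}
E_q[Mv]-\tilde c(q)\le E_p[v]-\tilde c(p)\quad\text{for all }q\in\D.
\end{equation}

Form the cone $K_p$ using $\tilde c$. The linear function $(z,g)\mapsto z\cdot v+g$ is nonpositive on its generators, and so on all of $K_p$. By \eqref{eq:cond}, every lottery $\nu$ satisfies
\[
\min_{M\in\M_p}\big(E_{p_\nu}[Mv]-\tilde c_\nu\big)\le E_p[v]-\tilde c(p).
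\]
The pairs $(p_\nu,\tilde c_\nu)$ form a compact convex set, as does $\M_p$. The minimand is affine in each of these arguments. The minimax theorem gives one $M$ that works for every $\nu$, and \eqref{eq:garble} follows.

\paragraph{Step 3.} Fix a level admissible plan. Consider a history $h$ at which it prescribes $p$ in period $t$, and put $W_h(\omega)=W(h,p,\omega)$. For $x\in\R^\Omega$ define
\[
G_h(q,x)=
\begin{cases}
E_q[x]-\delta^{t-1}(c(q)-c(p))&\text{(separable)},\\
\exp\big(\rho(c(q)-c(p))\big)\,E_q[x]&\text{(exponential)}.
\end{cases}
\]
One-time shirking to $q$ yields $G_h(q,W_h)$. Whenever $E_p[x]=W(h)$, rearrangement gives
\begin{equation}\label{eq:equiv}
G_h(q,x)\le W(h)\iff E_q[x]-E_p[x]\le\lambda\big(\tilde c(q)-\tilde c(p)\big),
\end{equation}
where $\lambda=\delta^{t-1}$ or $\lambda=-\rho W(h)\exp(\rho c(p))$ respectively. In both cases $\lambda>0$, and $\tilde c$ orders actions as $c$ does. So Step 2 applies to $v=W_h/\lambda$. It gives $M_h\in\M_p$, for which $E_p[M_hW_h]=W(h)$. Using \eqref{eq:equiv} again,
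\begin{equation}\label{eq:global}
G_h(q,M_hW_h)\le W(h)\quad\text{for all }q\in\D,\text{ with equality at }q=p.
\end{equation}

The mechanism keeps a public \textit{record}, which is a history of the plan. Each period runs as follows.
\begin{enumerate}
\item The agent reports a signal that is possible given his earlier reports. It is added to the record.
\item The mechanism draws and records the plan's reply. At the resulting record $h$ it recommends the plan's action $p$.
\item When state $\omega$ occurs, the mechanism draws $\hat\omega$ from row $\omega$ of $M_h$. It announces $\hat\omega$ and records $(p,\hat\omega)$.
\item It draws, makes, and records the plan's payment and announcement.
\end{enumerate}

Suppose the agent is truthful and obedient. His actions respect \eqref{eq:cap} because the plan's do. Since $pM_h=p$, the record is distributed as a history of the plan. Signals, actions, and payments therefore have the required joint distribution, and participation holds.

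Now let the agent behave in any way, even one that violates \eqref{eq:cap}. Let $h$ be the current record, $\hat e_\tau$ the efforts recorded in it, and $e_\tau$ the corresponding true efforts. In the separable and exponential cases respectively, define
\[
X=W(h)-\sum_\tau\delta^{\tau-1}(e_\tau-\hat e_\tau)
\qquad\text{or}\qquad
X=W(h)\exp\Big(\rho\sum_\tau(e_\tau-\hat e_\tau)\Big).
\]
A report leaves $X$ unchanged, because the plan is level. The draws in items 2 and 4 leave it unchanged in expectation, by the definition of $W$. By \eqref{eq:global}, an action followed by item 3 does not raise $X$ in expectation, and obedience does not lower it.

Thus $X$ is a supermartingale under every strategy and a martingale under truthful obedience. Its final value is the agent's realized utility. Truthful obedience is therefore optimal at every history of the profile. This proves the first part of the theorem. The optimality argument made no use of the probabilities of the signals, and the agent's expected utility given $\theta_1$ is $W(\theta_1)$ under any belief. So the profile is belief-free.

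\paragraph{Step 4.} Fix an admissible plan. In case (a) it is already level. In the other cases we deduct from the agent's pay whatever each signal brings him.

Let utility be separable. When $\theta$ arrives after history $h$ in period $t$, put
\[
d(h,\theta)=W(h,\theta)-W(h),
\]
with $r$ in place of $W(h)$ if $t=1$. At all histories following $(h,\theta)$, lower $\delta^{t-1}u(b_t)$ by $d(h,\theta)$. This can be done if $d\ge0$ and utility is unbounded below, or if $u(\B)=\R$.

Let $D(h)$ be the sum of the deductions $d$ along $h$, and let $W'(h)=W(h)-D(h)$ at nonempty histories. At terminal histories $W'$ is the agent's new utility. It equals $r$ after the first signal and is unchanged by later signals. At every other move it is the expectation of its next value. Hence $W'$ is the agent's expected utility in the new plan, whatever the probabilities of the signals. The new plan is level. It is admissible because at each action $W_h$ and $W(h)$ have fallen by the same constant.

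In case (b), $d\ge0$ in the first period and $d=0$ afterwards, so no payment rises. In the risk-neutral part of case (c), profit rises by the expected sum of the deductions. This is nonnegative, because the first deduction is nonnegative and the later ones have mean zero.

For exponential utility let $w=-\rho^{-1}\log(-W)$ be the certainty equivalent. Put $d(h,\theta)=w(h,\theta)-w(h)$, again with $r$ in place of $W(h)$ if $t=1$, and lower $b_t$ by $d(h,\theta)$. The preceding argument applies to $W'(h)=W(h)\exp(\rho D(h))$. At each action $W_h$ and $W(h)$ are multiplied by the same positive constant, so admissibility is preserved. The first deduction is nonnegative. The later ones have nonnegative mean by Jensen's inequality, since $w$ is a convex function of $W$. So profit does not fall. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:converse}}

\paragraph{Step 1.} Let $p$ and $\nu$ violate the condition. As $M$ ranges over $\M_p$, the vectors in \eqref{eq:cond} form a compact convex set disjoint from $K_p$. So some function $(z,g)\mapsto z\cdot v+sg$ is nonpositive on $K_p$ and positive on that set. The generator $(0,-1)$ gives $s\ge0$, and the matrix whose rows all equal $p$ gives $s\ne0$. Normalize $s=1$ and set $r=E_p[v]-c(p)$. Then $E_q[v]-c(q)\le r$ whenever $c(q)\le c(p)$, while
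\[
\varepsilon:=\min_{M\in\M_p}E_{p_\nu}[Mv]-c_\nu-r>0.
\]

\paragraph{Step 2.} We construct the preferences. Put
\[
A=1+\max_\omega \frac{p_\nu(\omega)}{p(\omega)},\qquad a(\omega)=A-\frac{p_\nu(\omega)}{p(\omega)}\ge1,
\]
so that $E_p[ax]=AE_p[x]-E_{p_\nu}[x]$ for every $x\in\R^\Omega$. Maximizing $E_p[a\,(Mv)]$ over $\M_p$ is a transportation problem with both marginals equal to $p$. By linear programming duality there are $\gamma,\eta\in\R^\Omega$ such that $\gamma(\omega)+\eta(\omega')\ge a(\omega)v(\omega')$ for all $\omega,\omega'$, and
\[
E_p[\gamma]+E_p[\eta]=A(r+c(p))-(r+\varepsilon+c_\nu).
\]
Define
\[
\phi(z)=\max_\omega\{a(\omega)z-\gamma(\omega)\},\qquad u=\phi^{-1}.
\]
The function $\phi$ is convex and all its slopes are at least one. It satisfies $\phi(v(\omega))\le\eta(\omega)$ and, by averaging under $p$,
\begin{equation}\label{eq:phi}
\phi(z)\ge(A-1)z-E_p[\gamma].
\end{equation}

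Let $Y(p)=Ac(p)$, and let $Y$ be zero elsewhere. Type $L$ has capacity $c(p)$ and type $H$ has capacity $\max c$. Write $\Pi_L^{\pub}$ and $\Pi_H^{\pub}$ for the suprema of profit when the type is known. They are finite by \eqref{eq:phi} and participation. Put $\Gamma=E_p[\gamma]+c_\nu$. Paying $\phi(v)$ induces $L$ to choose $p$ and gives him $r$, so
\begin{equation}\label{eq:L}
\Pi_L^{\pub}\ge Ac(p)-E_p[\eta]=\Gamma-(A-1)r+\varepsilon.
\end{equation}

\paragraph{Step 3.} Take a feasible profile with hidden types. Let the types' utilities be $U_L,U_H$ and the profits from them $\Pi_L,\Pi_H$. Fix a reply to $L$'s message. Let $x(\omega)$ be the expected utility of the payment in state $\omega$, so that the expected payment in that state is at least $\phi(x(\omega))$. Let $q$ be $L$'s action and $\ell=E_q[x]-c(q)$ his utility. After the same message and reply, $H$ could obtain some $m\ge\max\{\ell,\,E_{p_\nu}[x]-c_\nu\}$.

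If $q=p$, profit after this reply is at most
\[
Ac(p)-E_p[ax-\gamma]=-A\ell+E_{p_\nu}[x]+E_p[\gamma]\le\Gamma-A\ell+m.
\]
If $q\ne p$, then by \eqref{eq:phi} it is at most $E_p[\gamma]-(A-1)\ell$, which obeys the same bound. Average over replies. The mean of $\ell$ is $U_L\ge r$, and the mean of $m$ is at most $U_H$. With \eqref{eq:L} this gives
\[
\Pi_L\le\Gamma-Ar+U_H\le\Pi_L^{\pub}-\varepsilon+(U_H-r).
\]
A principal who knew that the type was $H$ could lower the utility of all his payments by $U_H-r$. This would save her at least that amount, so $\Pi_H\le\Pi_H^{\pub}-(U_H-r)$. Averaging the two bounds gives $\Pi\le\Pi^{\pub}-\varepsilon/2$. \hfill$\Box$

\section{Application to Capital Structure}

We now consider one period, a risk-neutral investor, and a risk-neutral entrepreneur with limited liability. Output takes values $0=y_0<\dots<y_n$, where $n\ge1$. Effort $e\in[0,\bar e]$ costs $e$ and yields a full-support distribution, with expectation $E_e$. Likelihood ratios are monotone. For each $i\ge1$, the probability that $y\ge y_i$ is strictly concave in $e$ and has a continuous positive derivative.

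A contract is a function $b\ge0$ of output such that $b$ and $y-b$ are nondecreasing. The entrepreneur privately knows his capacity $k$, which takes finitely many values in $[0,\bar e]$, each with positive probability. The investor offers a menu of contracts, without lotteries, from which every type must obtain at least $r>0$. Unlike in \citet{Innes1990}, she has the bargaining power and may pay a salary.

Under the contract $b=\alpha(y-F)^+$ the investor receives
\[
\min\{y,F\}+(1-\alpha)(y-F)^+.
\]
This is debt of face value $F$ and a share $1-\alpha$ of the equity. A negative $F$ amounts to a salary. We call the case $\alpha=1$ \textit{pure debt}.

\begin{theorem}\label{thm:finance}
In this model:
\begin{enumerate}
\item[(a)] Some optimal menu has the following form. All types above a threshold, including the highest type, take one pure debt contract $(y-F)^+$. Each remaining type $k$ works at capacity, obtains exactly $r$, and takes $\alpha_k(y-F_k)^+$. Here $0<\alpha_k<1$ and $F_k<F$, and both are strictly increasing in $k$.
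\item[(b)] Suppose that, without a capacity constraint, every optimal contract leaves the entrepreneur exactly $r$. Let $e^*$ be his effort under an optimal pure debt contract for that problem. Then the investor earns as much as if she observed capacity. No optimal menu assigns pure debt to a type $k<e^*$, unless $k$ is the highest type.
\end{enumerate}
\end{theorem}

With a single type, part (a) says that pure debt is optimal. In this model, then, a known capacity never makes equity necessary. A hidden one gives it a role. Under pure debt a constrained entrepreneur would like to work harder, so an abler one who imitates him earns a rent. Outside equity weakens incentives just enough to remove that rent, as noise did in Theorem \ref{thm:main}.

\begin{proof}
Let $S(e)=E_e[y]-e$ and $g_F(e)=E_e[(y-F)^+]$. For every contract, $E_e[b]$ is concave in $e$ and $E_e[y-b]$ is nondecreasing. For $F<y_n$, the function $g_F$ is strictly concave. Its derivative $g_F'(e)$ is positive, and is continuous and nonincreasing in $F$.

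We use a standard consequence of monotone likelihood ratios. If $f$ is nonpositive up to some output and nonnegative beyond it, then
\begin{equation}\label{eq:sc}
E_{e'}[f]\le0\ \text{ and }\ e\le e'\quad\Longrightarrow\quad E_e[f]\le0.
\end{equation}
Indeed, the ratio $R=p_e/p_{e'}$ is nonincreasing, so $fR\le fR_0$ for a constant $R_0>0$.

\medskip\noindent\textbf{Step 1.} This step is Innes's argument. Suppose $\hat e$ maximizes $E_e[b]-e$ on $[0,\hat e]$, with value at least $r$. By concavity this function is nondecreasing on $[0,\hat e]$, and hence so is $S$. Choose $F$ with $g_F(\hat e)=E_{\hat e}[b]$. Applying \eqref{eq:sc} to $(y-F)^+-b$ gives $g_F(e)\le E_e[b]$ for $e\le\hat e$. So $\hat e$ also maximizes $g_F(e)-e$ on $[0,\hat e]$, and $g_F'>1$ on $[0,\hat e)$. Under this debt contract a type $k\ge\hat e$ exerts at least $\hat e$. Both parties then obtain at least what $(b,\hat e)$ gives them.

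\medskip\noindent\textbf{Step 2.} An optimal menu exists: the constraints are closed, a flat wage is feasible, and payments are bounded on menus that earn at least as much as that wage. Take an optimal menu, let $(b,\hat e)$ be the assigned contract and effort with the greatest effort, and take $F$ from Step 1.

Every type can choose $b$, and no type exerts more than $\hat e$. The profit from a type $k\ge\hat e$ is therefore at most $E_{\hat e}[y-b]$, and the debt contract yields at least this much. The profit from a type $k<\hat e$ is at most
\[
S(k)-\max\{r,\;g_F(k)-k\}.
\]
The debt contract attains this bound if $g_F(k)-k\ge r$.

Otherwise $g_F(k)/g_F'(k)<r+k$. This ratio is continuous in the face value and tends to infinity as the face value tends to $-\infty$. So it equals $r+k$ at some $F_k<F$. Put $\alpha_k=1/g_{F_k}'(k)<1$ and $b_k=\alpha_k(y-F_k)^+$. The function $E_e[b_k]-e$ has its unique maximum over all of $[0,\bar e]$ at $e=k$, with value $r$. Thus $b_k$ attains the bound and gives no type more than $r$. The debt contract and the contracts $b_k$ form an incentive compatible menu, which is optimal. The types that obtain at least $r$ from the debt contract are those above a threshold.

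Now let $k<k'$ be two of the remaining types, and put $f=b_{k'}-b_k$. Then $E_k[f]<0<E_{k'}[f]$. If $\alpha_{k'}\le\alpha_k$, we must have $F_{k'}<F_k$, since otherwise $f\le0$. But then \eqref{eq:sc} applies to $-f$ and gives $E_k[f]\ge0$, a contradiction. So $\alpha_{k'}>\alpha_k$. It follows that $F_{k'}>F_k$, since otherwise $f\ge0$. This proves (a).

\medskip\noindent\textbf{Step 3.} Let $F^*$ be the face value associated with $e^*$. When capacity $k$ is known, profit is at most $S(\min\{k,e^*\})-r$. For $k\le e^*$ this holds because $S$ is nondecreasing on $[0,e^*]$. For $k>e^*$, Step 1 turns any outcome into one that is feasible without a capacity constraint and is as good for both parties. These two arguments, and the hypothesis of (b), also show that the bound is attained only if the entrepreneur obtains exactly $r$.

The construction in Step 2, with $F=F^*$ and $\hat e=e^*$, attains the bound for every type. Hence every optimal menu does so, and leaves every type exactly $r$.

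Suppose such a menu assigns $(y-F')^+$ to a type $k<e^*$, who exerts $e\le k$. Then $g_{F'}(e)-e=r>g_{F^*}(e)-e$. So $F'<F^*$, and $g_{F'}'(e)\ge g_{F^*}'(e)>1$. A higher type could take this contract, work slightly harder, and obtain more than $r$. Therefore $k$ is the highest type.
\end{proof}

\section{Discussion}

Private information earns a rent when one type can do what another does at a lower cost. Types who differ in capacity incur the same cost for the same action. The abler type's only advantage is that he can do something else, and the principal can make that option worthless. This distinguishes our setting from most work that combines moral hazard with adverse selection, in which types differ in their costs or in the productivity of their actions \citep{GM2022,CCS2024,Liu2025}. For auctions in which quantities are observed and capacities cannot be overstated, \citet{IK2008} and \citet{MV2009} give conditions under which private capacity earns no additional rent. Here actions are hidden, capacity can be misreported in either direction, and it evolves with the agent's behavior.

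The observation that incentives can be weakened without changing a constrained agent's action is due to \citet{Clark2024} and \citet{CR2021}. Scaling a contract changes the agent's pay, which matters under risk aversion and unequal discounting. Garbling preserves its distribution at every date. The use of garblings in agency goes back at least to \citet{GH1983}. The strategy of solving a relaxed problem with only downward constraints appears in \citet{Rogerson1985} for effort and in \citet{Yang2021} for types.

Among dynamic models, \citet{Jarque2010} reduces a problem with persistent effort to a standard repeated one, using linear disutility and linear accumulation of effort. \citet{FHM1990} show that short-term contracts suffice when, among other things, the technology is common knowledge at each date. Corollary \ref{cor:spot} reaches that conclusion although the agent's feasible set is private. With observable work, \citet{DM1978} find that optimal disability insurance leaves an able worker indifferent to retiring. Theorem \ref{thm:wealth}(b) extends this property to hidden effort that depletes capacity, under the curvature condition that \citet{TW1999} use to sign wealth effects. The requirement in Theorem \ref{thm:wealth}(a) is in the spirit of \citet{BM2005}, and the use of indifference to make beliefs irrelevant is familiar from \citet{EV2002}.

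Our mechanism leaves the agent indifferent among reports, and as usual we let the principal select among his best responses. She can buy this selection cheaply when $Y(p)=E_p[y]$ and utility is separable, with $u$ continuous and strictly increasing on an open interval $\B$. Let $P$ be her realized profit under the mechanism, which takes finitely many values. Raise the last payment so that the agent's utility rises by $\epsilon(P-\min P)$. Truthful obedience maximized his original utility, so every best response to the new mechanism yields at least as high an expectation of $P$. The cost of the change vanishes with $\epsilon$.

Agency theories have attributed outside equity to risk shifting \citep{JM1976} and to the entrepreneur's risk aversion \citep{CEG2025}. Theorem \ref{thm:finance} uses neither. It is closer to \citet{DKS2005}, where steeper securities let an uninformed party extract more from an informed one. With hidden capacity, the equity that removes the rent leaves the effort of the entrepreneur who sells it at capacity.

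\section{Conclusion}

Under the shirking condition, any plan that deters one-time shirking, and whose promised utility does not respond to signals, can be carried out without observing capacity. Such plans attain the informed principal's profit in the three cases of Theorem \ref{thm:main}. Under full support no weaker condition on the technology gives this conclusion for all preferences.

We have not solved the problem with a fixed prior, general later shocks, and wealth effects. Nor have we solved the dynamic problem that combines private signals with limited liability. In both, the principal may wish to reward reports of high capacity, so level plans need not be enough.

\newpage
\appendix
\section{Appendix}

\subsection{Short-Term Contracts}

We prove Corollary \ref{cor:spot}. Take an admissible plan and let $w=-\rho^{-1}\log(-W)$. At a history $h$ where $p$ is prescribed, take $M_h$ as in \eqref{eq:global}, whose derivation did not use levelness. Define
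\[
b(\omega)=c(p)-\rho^{-1}\log\frac{(M_hW_h)(\omega)}{W(h)}.
\]
Dividing \eqref{eq:global} by $W(h)<0$ shows that $b$ is neutral for $p$. Jensen's inequality and $pM_h=p$ give
\[
C(p)\le E_p[b]\le c(p)+E_p[w(h,p,\omega)]-w(h).
\]
At every other move the expected change in $w$ is nonnegative, again by Jensen's inequality. After the first signal $w\ge0$, and at the end $w=\sum_t(b_t-e_t)$. Summing the expected changes gives $E\sum_tb_t\ge E\sum_tC(p_t)$.

The plan's actions may depend on states and draws. Generate these from uniform random variables that are independent of the signals. Conditional on those variables, the actions follow a rule of the kind in the corollary. Hence $\Pi^{\rel}$, and so $\Pi$, is at most the stated supremum.

Conversely, offer the menu of all neutral contracts in every period. Then $-\exp(-\rho\sum_{\tau\le t}(b_\tau-e_\tau))$ is a supermartingale under any behavior. It is a martingale if the agent always takes an action for which his chosen contract is neutral. So any rule along which $C$ is finite, accompanied by contracts whose expected payments are close to $C(p_t)$, is a best response and gives him $-1$. The profits of these profiles approach the supremum. \hfill$\Box$

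\subsection{Wealth Effects}

We prove Theorem \ref{thm:wealth}. The steps cited are those in the proof of Theorem \ref{thm:main}. Step 3 implements each level admissible plan by a belief-free profile, so only the upper bounds remain.

After a breakdown the agent exerts no effort and receives no further news. Any agent can imitate this behavior. So if a profile is feasible under some belief, its induced plan satisfies, under that belief,
\begin{equation}\label{eq:mimic}
W(h,\theta)\ge W(h,\bot)\quad\text{at every signal after the first.}
\end{equation}

\paragraph{Part (a).} Take a belief-free profile. Compute $W$ under the belief that the next signal, at any date $t\ge2$, is $\bot$ with probability one. By Step 1 the induced plan is admissible under this belief. Since $W(h)=W(h,\bot)$, inequality \eqref{eq:mimic} and participation make all the deductions of Step 4 nonnegative. That step gives a plan with the same actions and no higher payments, which is level and admissible under every belief, including the true one. The profile's profit is therefore at most $\Pi^{\lev}$.

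\paragraph{Part (b).} Take the plan induced by a feasible profile, and write $\phi=u^{-1}$. Consider a history $h$ at the start of a period $t\ge2$ that is followed by $\theta\ne\bot$ with probability $\pi\in(0,1)$. Put
\[
\Lambda=\sum_{\tau=t}^T\delta^{\tau-1},\qquad g=\frac{W(h,\theta)-W(h,\bot)}{\Lambda}\ge0.
\]
Draw a date $\tau\ge t$ independently, with probability $\delta^{\tau-1}/\Lambda$. Let $a$ be the mean of $u(b_\tau)$ given $(h,\bot)$. Let $Z$ have the distribution of $u(b_\tau)$ given $(h,\theta)$. Effort is zero after $\bot$ and nonnegative after $\theta$, so $E[Z]\ge a+g$.

After $(h,\bot)$, replace every $u(b_\tau)$ by the constant $a+\pi g$. This lies in $u(\B)$ because it is at most $E[Z]$. After $(h,\theta)$, lower every $u(b_\tau)$ by $(1-\pi)g$. Both $W(h,\theta)$ and $W(h,\bot)$ now equal the old $W(h)$.

At histories following $(h,\theta)$, the function $W$ has moved by a constant. At histories following $(h,\bot)$ it is constant and no effort is asked. Elsewhere it is unchanged. So the plan remains admissible, and the gaps in \eqref{eq:mimic} at other histories are unaffected.

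By convexity of $\phi$, the expected discounted payment given $h$ changes by at most
\[
\Lambda\,\pi(1-\pi)\,g\,\Big(\phi'(a+\pi g)-E\big[\phi'(Z-(1-\pi)g)\big]\Big).
\]
Since $\phi'$ is convex and nondecreasing,
\[
E\big[\phi'(Z-(1-\pi)g)\big]\ge\phi'\big(E[Z]-(1-\pi)g\big)\ge\phi'(a+\pi g).
\]
So profit does not fall. Repeat the operation at each of the finitely many such histories. Signals after the first then leave $W$ unchanged, and Step 4 levels the first signal by lowering payments. Hence $\Pi\le\Pi^{\lev}$. \hfill$\Box$

\newpage
\end{document}
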